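# The complexity of separating two-step MIR inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the separation problem for the two-step MIR inequalities of a single rational constraint, at a non-negative point that satisfies the MIR inequality. Dash, Günlük and Goycoolea solved this problem when the parameter $\alpha$ is confined to the first $k$ of its infinitely many admissible intervals, and left the unrestricted case unresolved. We prove that deciding whether a violated inequality exists is NP-complete, even if every numerator and denominator in the input is written in unary. We solve the restricted problem with $O(kn\log n)$ operations after preprocessing, where $n\ge2$ bounds the number of integer variables that are positive at the point. Under the Strong Exponential Time Hypothesis, the exponent of $k$ is best possible. For unrestricted $\alpha$ we give an exact algorithm and an additive approximation scheme. Using a recent algorithm for integer quadratic programming, we also find a most violated inequality in polynomial time when $n$ is fixed.

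**Keywords:** integer programming, mixed integer rounding, separation, computational complexity

## 1 Introduction

Many cutting planes for mixed integer programs are valid inequalities for a one-row relaxation

$$W=\Big\{v\in \mathbb R^{J},\ x\in \mathbb Z^{I}\ :\ \sum_{j\in J}c_jv_j+\sum_{i\in I}a_ix_i=b,\quad v,x\ge 0\Big\}.$$

We assume that the data are rational and that $b\notin\mathbb Z$. We write $\langle s\rangle=s-\lfloor s\rfloor$, and abbreviate $\hat a_i=\langle a_i\rangle$ and $\hat b=\langle b\rangle$. The mixed integer rounding (MIR) inequality for $W$ is

$$\sum_{j\in J}\max\{c_j,0\}v_j+\sum_{i\in I}\big(\hat b\lfloor a_i\rfloor+\min\{\hat b,\hat a_i\}\big)x_i\ \ge\ \hat b\lceil b\rceil. \tag{1}$$

Dash and Günlük [5] extended (1) to a family with one real parameter $\alpha$. The admissible parameters form the set $\mathcal I=\bigcup_{d\ge2}\mathcal I^d$, where

$$\mathcal I^d=\{\alpha\ :\ \hat b/d<\alpha<\hat b/(d-1),\ \ \alpha\le 1/d\}.$$

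For $\alpha\in\mathcal I$, let $\tau=\lceil\hat b/\alpha\rceil$, $\rho=\hat b-(\tau-1)\alpha$, $k_i=\lfloor\hat a_i/\alpha\rfloor$ and $l_i=\lceil\hat a_i/\alpha\rceil$. The *two-step MIR inequality* is

$$\sum_{j\in J}\max\{c_j,0\}v_j+\sum_{i\in I}\big(\rho\tau\lfloor a_i\rfloor+\min\{\rho\tau,\ k_i\rho+\hat a_i-k_i\alpha,\ l_i\rho\}\big)x_i\ \ge\ \rho\tau\lceil b\rceil. \tag{2}$$

Throughout the paper, an *instance* consists of the data of $W$ and a rational point $(\bar v,\bar x)\ge0$ that satisfies (1). Its binary length is $L$. The violation $\Delta(\alpha)$ is the right-hand side of (2) minus the left-hand side at this point. The *separation problem* is to find an $\alpha\in\mathcal I$ of largest violation, or to report that no violation is positive. In the *$k$-restricted problem*, $\alpha$ must lie in $\mathcal I^2\cup\dots\cup\mathcal I^k$. We put

$$S=\{i\in I:\ \bar x_i>0,\ 0<\hat a_i<\hat b\},\qquad n=\max\{2,|S|\}.$$

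Dash, Günlük and Goycoolea [6, Lemma 7] reduced the $k$-restricted problem to a list of $O(kn)$ candidate parameters. Evaluating these one at a time takes $O(kn^2)$ operations. They pointed out that this does not give a polynomial algorithm for all of $\mathcal I$.

In this paper we determine the complexity of the unrestricted problem and the exponent of $k$ in the restricted one. Our main result is that deciding whether some inequality (2) is violated is strongly NP-complete. This holds already for a pure integer equation and a point of its linear relaxation. We solve the $k$-restricted problem with $O(kn\log n)$ operations, and we show that a running time of $k^{1-\eta}L^{O(1)}$ with $\eta>0$ would contradict the Strong Exponential Time Hypothesis. We also show that the restriction on $\alpha$ can be removed in polynomial time if $n$ is fixed.

The paper has two further sections. Section 2 expresses the violation through a periodic function of $1/\alpha$ and derives the algorithms (Theorems 4 and 5). Section 3 uses the same function to prove the lower bounds (Theorem 9), and extends the NP-hardness to scaled MIR cuts and split cuts of one equation.

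### 1.1 Comparison with earlier work

The closest result is the one in [6], and we know of no later work on the complexity of the unrestricted problem. Our Lemma 3 contains the description of candidate parameters from [6, Lemma 6] and adds a faster search. The first part of our Lemma 2 is a counterpart of the coefficient bound in [6, Lemma 2].

Caprara and Letchford [3] proved that separating split cuts is strongly NP-hard when the number of constraints is part of the input. Here there is only one constraint, and only one real number is to be chosen. This makes the problem closer to simultaneous Diophantine approximation. Lagarias [11] proved that problem NP-complete, and Eisenbrand and Rothvoß [8] used a directed version to prove hardness for mixing sets. Our reduction starts from the encoding of truth assignments by residues modulo primes, due to Stockmeyer and Meyer [13]. The new steps are Lemmas 7 and 8.

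Bhardwaj and Narayanan [2] separate over the split closure in fixed dimension by calling the integer quadratic programming algorithm of Ari and Hildebrand [1]. Theorem 5 applies the same idea to the most violated inequality (2). None of our other results depends on [1].

## 2 Separating two-step MIR inequalities

We first collect the terms of (2) that do not involve $S$. Define

$$u=\lceil b\rceil-\sum_{i\in I}\lfloor a_i\rfloor\bar x_i-\sum_{i:\,\hat a_i\ge\hat b}\bar x_i,\qquad w=\sum_{j\in J}\max\{c_j,0\}\bar v_j,\qquad \mu=w+\sum_{i\in S}\hat a_i\bar x_i-\hat bu .$$

Then $w\ge0$. Also $\mu\ge0$, because $\mu$ is the slack of (1). Let $D$ be the least common denominator of $\hat b$ and the $\hat a_i$ with $i\in S$. Let $\Delta^*$ be the supremum of $\max\{0,\Delta(\alpha)\}$ over $\mathcal I$, and let $\Delta_k^*$ be the same supremum over $\mathcal I^2\cup\dots\cup\mathcal I^k$.

For $0<\theta<1$ define the non-negative periodic function

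$$\psi_\theta(s)=\min\{(1-\theta)\langle s\rangle,\ \theta(1-\langle s\rangle)\}.$$

For real $t$ with $\theta=\langle t\hat b\rangle\ne0$, let

$$H(t)=\theta(1-\theta)u-\sum_{i\in S}\bar x_i\,\psi_\theta(t\hat a_i).$$

**Lemma 1** *Let $\alpha\in\mathcal I$, $t=1/\alpha$ and $\theta=\langle t\hat b\rangle$. Then*

$$\Delta(\alpha)=\alpha H(t)-\theta\mu-(1-\theta)w. \tag{3}$$

**Proof.** For $a\ge0$ let

$$\phi_\alpha(a)=\rho\lfloor a/\alpha\rfloor+\min\{a-\alpha\lfloor a/\alpha\rfloor,\ \rho\}. \tag{4}$$

The minimum in (2) equals $\min\{\rho\tau,\phi_\alpha(\hat a_i)\}$. The function $\phi_\alpha$ is non-decreasing, with $\phi_\alpha(0)=0$ and $\phi_\alpha(\hat b)=\rho\tau$. Hence

$$\Delta(\alpha)=\rho\tau u-w-\sum_{i\in S}\bar x_i\,\phi_\alpha(\hat a_i). \tag{5}$$

Since $\rho=\alpha\theta$, we have

$$\phi_\alpha(a)=\alpha\big(\theta ta-\theta\langle ta\rangle+\min\{\langle ta\rangle,\theta\}\big)=\theta a+\alpha\psi_\theta(ta).$$

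In particular $\rho\tau=\theta\hat b+\alpha\theta(1-\theta)$. Substituting in (5), and using $\hat bu-\sum_{i\in S}\hat a_i\bar x_i=w-\mu$, gives (3). ∎

This formula limits the useful parameters in two ways.

**Lemma 2** *Suppose that $\alpha\in\mathcal I^d$ and $\Delta(\alpha)>0$.*

*(i) We have $u>0$ and $4\Delta(\alpha)+\mu+w\le\alpha u<\hat bu/(d-1)$.*

*(ii) If $1/\alpha>2D$, then $\alpha'=1/(1/\alpha-D)$ belongs to $\mathcal I$, and $\Delta(\alpha')>\Delta(\alpha)$.*

**Proof.** As $\psi_\theta\ge0$, equation (3) gives

$$\frac{\Delta(\alpha)}{\theta(1-\theta)}+\frac{\mu}{1-\theta}+\frac w\theta\ \le\ \alpha u .$$

This implies (i), because $\theta(1-\theta)\le1/4$.

For (ii), note that replacing $t=1/\alpha$ by $t-D$ changes neither $\theta$ nor $H(t)$. In particular $\hat b/\alpha'\notin\mathbb Z$. Moreover $\alpha'<1/D\le\min\{\hat b,1-\hat b\}$. Thus $\tau'=\lceil\hat b/\alpha'\rceil$ satisfies $\tau'\ge2$ and $\tau'\alpha'<\hat b+\alpha'<1$, so $\alpha'\in\mathcal I$. By (3) we have $H(t)>0$. As $\alpha'>\alpha$, it follows from (3) that $\Delta(\alpha')>\Delta(\alpha)$. ∎

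If $u\le0$, no inequality (2) is violated. We therefore assume $u>0$ for the rest of this section.

We next treat one interval $\mathcal I^d$. An *operation* is an arithmetic operation, comparison or rounding on rational numbers of length polynomial in $L+\log d$. The quantities $S,u,w,\mu,D$ are computed once, in polynomial time, and this preprocessing is not included in the counts.

**Lemma 3** *If $\Delta$ is positive somewhere on $\mathcal I^d$, then it attains its maximum over $\mathcal I^d$ at a point $g/q$, where $g\in\{1\}\cup\{\hat a_i:i\in S\}$ and $q$ is a positive integer. With $O(n\log n)$ operations one can find a maximizer or conclude that $\Delta\le0$ on $\mathcal I^d$.*

**Proof.** Let $C$ be the closure of $\mathcal I^d$. Extend $\Delta$ to $C$ by using (4) and (5) with $\tau=d$ and $\rho=\hat b-(d-1)\alpha$. On $C$ we have $0\le\rho\le\alpha$. For an integer $q$ with $q\le\hat a_i/\alpha\le q+1$,

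$$\phi_\alpha(\hat a_i)=\min\{q\rho+\hat a_i-q\alpha,\ (q+1)\rho\}. \tag{6}$$

This includes the case $\hat a_i/\alpha=q+1$, because $\rho\le\alpha$.

For $i\in S$, the ratio $\hat a_i/\alpha$ varies by at most $\hat a_i/\hat b<1$ over $C$. So $C$ is the union of at most two closed intervals, on each of which (6) holds with a fixed $q$. Both terms in (6) are affine in $\alpha$. Therefore $\phi_\alpha(\hat a_i)$ is continuous and piecewise linear on $C$, with at most three breakpoints, and these can be computed with $O(1)$ operations.

It follows that $\Delta$ is continuous and piecewise linear on $C$, with at most $3n$ breakpoints. Sort the breakpoints and scan them in order, updating the slope and intercept of $\Delta$ at each one. This maximizes $\Delta$ over $C$ with $O(n\log n)$ operations.

The only points of $C$ that can lie outside $\mathcal I^d$ are $\hat b/d$ and $\hat b/(d-1)$. At the first, $\rho=\alpha$ and $\Delta=-\mu\le0$. At the second, $\rho=0$ and $\Delta=-w\le0$. A positive maximum is therefore attained only at points of $\mathcal I^d$.

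Finally, the points $\hat a_i/q$ cut $C$ into intervals on which $\Delta$ is convex, by (5) and (6). So a positive maximum is attained at one of these points or at the endpoint $1/d$. ∎

Suppose that $\Delta^*>0$. Repeated use of Lemma 2(ii) replaces any violated parameter by one with $1/\alpha\le2D$ and no smaller violation. Hence $\Delta^*=\Delta^*_{2D}$. By Lemma 3 and Lemma 2(ii), the value $\Delta^*$ is then attained at an admissible parameter of the form

$$\alpha=g/q,\qquad g\in\{1\}\cup\{\hat a_i:i\in S\},\quad q\in\{1,\dots,2D\}. \tag{7}$$

**Theorem 4** *Consider an instance with $u>0$.*

*(a) The $k$-restricted problem can be solved with $O(kn\log n)$ operations.*

*(b) The unrestricted problem can be solved with $O((1+K)\,n\log n)$ operations, where*

$$K=\min\Big\{2D,\ \frac{\hat bu}{4\Delta^*+\mu+w}\Big\}.$$

*The ratio is read as $+\infty$ if its denominator is zero. The value $\Delta^*$ need not be known in advance.*

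*(c) For rational $\epsilon>0$, one can compute $\Delta^*$ within additive error $\epsilon$ with $O((1+u/\epsilon)\,n\log n)$ operations. If $\Delta^*\ge\epsilon$, the algorithm returns a most violated inequality over all of $\mathcal I$.*

**Proof.** For (a), apply Lemma 3 for $d=2,\dots,k$.

For (b), apply Lemma 3 for $d=2,3,\dots$, and let $\lambda$ be the maximum of zero and the violations found so far. Stop before processing $d$ if

$$d>2D\qquad\text{or}\qquad (d-1)(4\lambda+\mu+w)\ge\hat bu .$$

In the first case $\lambda=\Delta^*_{2D}=\Delta^*$. In the second case, Lemma 2(i) shows that no remaining interval contains a violation larger than $\lambda$. So the algorithm is correct.

To bound the work, suppose that the algorithm reaches a $d$ with $(d-1)(4\Delta^*+\mu+w)\ge\hat bu$. By Lemma 2(i), either $\Delta^*=0$ or a maximizer lies in an earlier interval. In both cases $\lambda=\Delta^*$, and the algorithm stops. It therefore processes at most $K$ intervals.

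For (c), use (a) with $k=1+\lceil u/(4\epsilon)\rceil$. By Lemma 2(i), all violations in later intervals are smaller than $\epsilon$. ∎

The number $K$ can be exponential in $L$. For fixed $n$ we can avoid enumerating the intervals. We use the following theorem of Ari and Hildebrand [1]: *for every fixed number of variables, there is a polynomial-time algorithm that minimizes a rational quadratic polynomial over the integer points of a bounded rational polyhedron, or reports that there are no such points.*

**Theorem 5** *For every fixed $n$, the unrestricted separation problem can be solved in time polynomial in $L$. The numbers $|I|$ and $|J|$ need not be fixed.*

**Proof.** Fix $g$ as in (7). Consider the integer vectors $(q,d,(k_i)_{i\in S})$ that satisfy

$$\begin{gathered}1\le q\le2D,\qquad d\ge2,\qquad dg\le q,\\ (d-1)g+1/D\le q\hat b\le dg-1/D,\\ k_ig\le q\hat a_i\le(k_i+1)g\qquad(i\in S).\end{gathered}$$

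These constraints define a bounded polyhedron in at most $n+2$ variables. As $g$ and $\hat b$ are multiples of $1/D$, they say exactly that $\alpha=g/q$ has the form (7), that $\alpha\in\mathcal I^d$, and that $k_i\le\hat a_i/\alpha\le k_i+1$.

Put $\sigma=q\hat b-(d-1)g$, which is an affine function of the variables and equals $q\rho$. By (5) and (6),

$$q\Delta(\alpha)=\sigma du-qw-\sum_{i\in S}\bar x_i\min\{k_i\sigma+q\hat a_i-k_ig,\ (k_i+1)\sigma\}. \tag{8}$$

This is the maximum of $2^{|S|}$ quadratic polynomials, one for each choice of terms in the minima. Given a rational $\lambda$, subtract $\lambda q$ from each polynomial and maximize the result using [1]. Doing so for every $g$ takes at most $(n+1)2^n$ calls. It yields an admissible parameter (7) with violation greater than $\lambda$, or shows that there is none.

The test with $\lambda=0$ decides whether $\Delta^*>0$. If so, then $\Delta^*\in(0,u]$ by Lemma 2(i). Let $D'$ be the least common denominator of $u$, $w$ and the $\bar x_i$ with $i\in S$. The value (8) is a multiple of $1/(DD')$, and $q\le 2D$. Thus two different violations of parameters (7) differ by at least $1/(4D^3D')$.

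Use bisection to maintain an interval $(\lambda_0,\lambda_1]$ containing $\Delta^*$, together with a parameter (7) of violation greater than $\lambda_0$. After polynomially many tests, the interval is shorter than $1/(4D^3D')$. The stored parameter is then optimal. ∎

## 3 Lower bounds for separation

We now reduce satisfiability to separation. Let $\|s\|$ be the distance from $s$ to the nearest integer, so that $\psi_{1/2}(s)=\|s\|/2$. We first turn a formula into a system of incongruences. We then test these incongruences with a positive combination of terms $\|ze_i\|$, where $z$ is an odd integer. Finally, we add one variable to ensure that no other real multiplier produces a violated inequality when the formula is unsatisfiable.

Fix $r\ge3$, and consider a CNF formula with $N$ variables and at most $r$ literals per clause. We may assume that $N$ is sufficiently large, that there is at least one clause, and that no clause is empty, repeated or always true.

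### 3.1 From clauses to incongruences

The first step is the reduction of Stockmeyer and Meyer [13]; see also [9, problem AN2]. We combine it with the standard device of grouping variables into blocks, which keeps the product of the primes close to $2^N$.

**Lemma 6** *In polynomial time one can construct an odd integer $\Pi\le2^{N+o(N)}$ and integer pairs $(\beta_\ell,P_\ell)$, $\ell=1,\dots,m$, with the following properties.*

*(i) $1\le m\le N^{O(r)}$, $\ 3\le P_\ell\le N^{O(r)}$, $\ 0\le\beta_\ell<P_\ell$, and $P_\ell$ divides $\Pi$.*

*(ii) The formula is satisfiable if and only if some integer $z$ satisfies*

$$z\not\equiv\beta_\ell\pmod{P_\ell}\qquad\text{for all }\ell. \tag{9}$$

**Proof.** Let $h=\lceil2\log_2N\rceil$, and divide the variables into $\lceil N/h\rceil$ blocks of size at most $h$. Give each block its own prime between $2^h$ and $2^{h+1}$. There are enough such primes by the prime number theorem, and they can be found by trial division as $2^{h+1}\le4N^2$. Their product $\Pi$ is at most $2^{(h+1)(N/h+1)}=2^{N+o(N)}$.

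An integer $z$ encodes a truth assignment: the block with prime $p$ takes its values from the lowest binary digits of $z\bmod p$. By the Chinese remainder theorem, every assignment is encoded by some $z$.

For a clause, let $P\le(4N^2)^r$ be the product of the primes of the blocks that it meets. Whether the clause is true depends only on $z\bmod P$. List the pair $(\beta,P)$ for every residue $\beta$ that makes it false. There are $O(N^r)$ clauses, so the resulting list satisfies (i) and (ii). ∎

### 3.2 Testing the incongruences

A second difference of the function $\|\cdot\|$ vanishes except near multiples of $1/2$, so it can detect a single residue class. It has one negative coefficient, which cannot be the value of a variable. The identity $\|s+1/2\|=1/2-\|s\|$ removes this sign.

Let $R$ be the smallest power of two with $R\ge3\max_\ell P_\ell$. Let $\nu_\ell$ be an integer nearest to $R\beta_\ell/P_\ell$, and put

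$$\xi_\ell=2+\frac1{P_\ell}-\frac{\nu_\ell}R,\qquad M=m(R+4),\qquad\gamma=\frac1{4M+2}.$$

Define

$$T_\ell(z)=\|z(\xi_\ell+1/R)\|+\|z(\xi_\ell-1/R)\|+2\|z(\xi_\ell+1/2)\|,$$

$$\Phi(z)=4m\|z/R\|+\sum_{\ell=1}^mT_\ell(z),\qquad F(z)=\frac{R\,\Phi(z)}{2M+1}.$$

Listing the terms one by one, we write

$$F(z)=\sum_{i=1}^{3m+1}y_i\|ze_i\|.$$

Here $y_i>0$ and $\sum_iy_i=8mR/(2M+1)<4$. Since $1<\xi_\ell\le7/3$, every $e_i$ lies in $(0,3)$. The denominator of $e_i$ divides $RP_\ell$ for some $\ell$, so it is at most $R^2$.

**Lemma 7** *If (9) has a solution, then $F(z)=1/2-\gamma$ for some odd $z$ with $1\le z\le R\Pi$. Otherwise $F(z)\ge1/2+\gamma$ for every odd integer $z$.*

**Proof.** The two conclusions are equivalent to $R\Phi(z)=M$ and $R\Phi(z)\ge M+1$, respectively. For odd $z$ and $s=z\xi_\ell$,

$$T_\ell(z)=1+\|s+z/R\|+\|s-z/R\|-2\|s\|. \tag{10}$$

Suppose first that $z\not\equiv\pm1\pmod R$. As $z$ is odd and $R$ is even, $\|z/R\|\ge3/R$. The triangle inequality in (10) gives $T_\ell(z)\ge1-2\|z/R\|$. Therefore

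$$R\Phi(z)\ge mR+2mR\|z/R\|\ge mR+6m\ge M+1 .$$

Since $\Phi(-z)=\Phi(z)$, it remains to consider $z\equiv1\pmod R$. Then $z/R$ can be replaced by $1/R$ in (10), and

$$s\equiv\frac{z-\beta_\ell}{P_\ell}+\Big(\frac{\beta_\ell}{P_\ell}-\frac{\nu_\ell}R\Big)\pmod 1.$$

The term in parentheses has absolute value at most $1/(2R)$.

If $z\equiv\beta_\ell\pmod{P_\ell}$, then $\|s\|\le1/(2R)$, and $T_\ell(z)=1+2/R-2\|s\|\ge1+1/R$.

If $z\not\equiv\beta_\ell\pmod{P_\ell}$, then $(z-\beta_\ell)/P_\ell$ is not a multiple of $1/2$, because $P_\ell$ is odd. Its distance from every multiple of $1/2$ is thus at least $1/(2P_\ell)\ge3/(2R)$. So the distance of $s$ from these multiples is at least $1/R$. Hence $\|\cdot\|$ is affine on $[s-1/R,s+1/R]$, and $T_\ell(z)=1$.

For $z\equiv1\pmod R$ we conclude that $R\Phi(z)=M$ if $z$ satisfies (9), and that $R\Phi(z)\ge M+1$ if it does not. Finally, $R$ and $\Pi$ are coprime. Any solution of (9) is therefore congruent modulo $\Pi$ to a solution with $z\equiv1\pmod R$ and $1\le z\le R\Pi$. ∎

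### 3.3 Controlling all real multipliers

Let $E=\sum_{i\ge1}e_iy_i$, so that $0<E<12$. Define

$$B=6R^2+\frac{24}\gamma+\frac{25}2,\qquad e_0=1,\qquad y_0=B-E .$$

Then $2B$ is an odd integer, $\sum_{i\ge0}e_iy_i=B$, and $y_0>6R^2+24/\gamma$.

**Lemma 8** *Suppose that $F(z)\ge1/2+\gamma$ for every odd integer $z$. Then for every real $s$ with $\theta=\langle sB\rangle\ne0$,*

$$\sum_{i\ge0}y_i\,\psi_\theta(se_i)\ \ge\ \theta(1-\theta). \tag{11}$$

**Proof.** Replacing $s$ by $-s$ replaces $\theta$ by $1-\theta$. It does not change (11), because $\psi_{1-\theta}(-x)=\psi_\theta(x)$. If $\langle s\rangle>\theta$, then $\langle-s\rangle<1-\theta$. We may therefore assume that $s=z+\delta$ with $z\in\mathbb Z$ and $0\le\delta\le\theta$. Let

$$G(x)=\frac{\psi_\theta(x)}{1-\theta}=\min\Big\{\langle x\rangle,\ \frac{\theta}{1-\theta}\,(1-\langle x\rangle)\Big\}.$$

As $G(s)=\delta$, inequality (11) states that

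$$A:=y_0\delta+\sum_{i\ge1}y_iG(se_i)\ \ge\ \theta .$$

Assume that $A<\theta$. Then $y_0\delta<\theta<1$.

We first show that $G(se_i)\ge\delta e_i$ for every $i\ge1$. The bound on the denominator of $e_i$ gives $\langle ze_i\rangle\le1-1/R^2$. Also $\delta e_i<3/y_0<1/(2R^2)$. Hence

$$\langle se_i\rangle=\langle ze_i\rangle+\delta e_i\ge\delta e_i\qquad\text{and}\qquad1-\langle se_i\rangle>\frac1{2R^2}.$$

The second term in the minimum defining $G(se_i)$ is therefore at least

$$\frac{\theta}{2R^2}\ge\frac{y_0\delta}{2R^2}\ge3\delta\ge\delta e_i.$$

This proves the claim. It follows that $A\ge y_0\delta+E\delta=B\delta$, and so $B\delta<\theta<1$.

Now $\theta=\langle zB+B\delta\rangle$. If $z$ is even, then $\theta=B\delta$. If $z$ is odd and $B\delta\ge1/2$, then $\theta=B\delta-1/2$. Both cases contradict $B\delta<\theta$. Thus $z$ is odd and $\theta=1/2+B\delta$.

In particular $\theta\ge1/2$, so $G(se_i)\ge\|se_i\|\ge\|ze_i\|-\delta e_i$. Therefore

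$$A\ \ge\ y_0\delta+F(z)-E\delta\ \ge\ B\delta+\tfrac12+\gamma-2E\delta\ =\ \theta+\gamma-2E\delta .$$

Since $2E\delta<24/y_0<\gamma$, we obtain $A>\theta$, a contradiction. ∎

### 3.4 Hardness of separation

The Strong Exponential Time Hypothesis (SETH), which originates in [10], states that for every $\eta>0$ there is an $r$ such that $r$-SAT on $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$. We call a problem with rational input *strongly* NP-hard if it is NP-hard when every numerator and denominator is written in unary.

**Theorem 9** *The following statements hold even for instances with $J=\emptyset$, $b=1/2$, $0<a_i<1/2$ for all $i$, and $\sum_ia_i\bar x_i=b$.*

*(a) It is strongly NP-complete to decide whether some two-step MIR inequality is violated.*

*(b) Assume SETH, and let $0<\eta<1$. Then no algorithm*

- *decides whether $\Delta^*_k>0$ in time $k^{1-\eta}L^{O(1)}$,*
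- *decides whether $\Delta^*>0$ in time $D^{1-\eta}L^{O(1)}$, or*
- *computes $\Delta^*$ within additive error $\epsilon\in(0,1)$ in time $(1/\epsilon)^{1-\eta}L^{O(1)}$.*

**Proof.** A violated parameter of the form (7) is a certificate of polynomial length, so the problem in (a) is in NP.

Given a formula, construct the numbers above and take

$$a_i=\frac{e_i}{2B},\qquad\bar x_i=y_i\qquad(i=0,\dots,3m+1),\qquad b=\frac12 .$$

This instance has the stated form, with $S=I$, $u=1$ and $w=\mu=0$. The numbers $m$, $R$, $1/\gamma$ and $B$ are at most $N^{O(r)}$. So the construction takes polynomial time, and $L\le N^{O(r)}$. Writing $1/\alpha=2Bs$ and $\theta=\langle sB\rangle$, Lemma 1 gives

$$\Delta(\alpha)=\alpha\Big(\theta(1-\theta)-\sum_{i\ge0}y_i\,\psi_\theta(se_i)\Big). \tag{12}$$

If the formula is unsatisfiable, Lemmas 6, 7 and 8 show that $\Delta^*=0$.

Suppose that it is satisfiable. Take the odd integer $z$ of Lemma 7, and let $\alpha=1/(2Bz)$. Then $s=z$ and $\theta=1/2$. Also $\alpha\in\mathcal I^d$ for $d=Bz+1/2$, since $\hat b/\alpha=Bz$ and $d\alpha\le1$. The term $i=0$ in (12) vanishes, and hence

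$$\Delta(\alpha)=\alpha\Big(\frac14-\frac{F(z)}2\Big)=\frac{\gamma}{4Bz}.$$

With $k=2BR\Pi$, we have shown that

$$\Delta^*\ge\Delta_k^*\ge\frac\gamma{2k}\ \text{ if the formula is satisfiable},\qquad\Delta^*=\Delta^*_k=0\ \text{ otherwise}. \tag{13}$$

Taking $r=3$ proves NP-hardness.

All numbers in the instance, except possibly $y_0$, have numerators and denominators bounded by $N^{O(r)}$. Replace $x_0$ by $3m+2$ variables with the same coefficient $a_0$, and give them the values

$$(3-e_i)y_i\quad(i=1,\dots,3m+1)\qquad\text{and}\qquad B-3\sum_{i\ge1}y_i .$$

These values are positive and add up to $y_0$, so (12) is unchanged. Their numerators and denominators are at most $N^{O(r)}$, since $\sum_{i\ge1}y_i=8mR/(2M+1)$. This proves (a).

For (b), put $\epsilon=\gamma/(5k)$. By (13), an estimate of $\Delta^*$ within $\epsilon$ decides satisfiability. The denominator of every $e_i$ divides $R\Pi$, so $D$ divides $k$. For every fixed $r$, each of $k$, $D$ and $1/\epsilon$ is therefore at most $2^{N+o(N)}$. Any of the three algorithms would decide $r$-SAT in time $2^{(1-\eta)N+o(N)}$ for every $r$, contradicting SETH. ∎

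Under SETH, then, the exponents of $k$, $D$ and $1/\epsilon$ in Theorem 4 cannot be lowered, even at the cost of an arbitrary polynomial factor in $L$. Part (a) does not conflict with Theorem 4(b), because many small denominators can have an exponentially large common denominator. Since part (a) concerns only the sign of the violation, it applies to every normalization of (2). It also rules out a polynomial-time approximation of $\Delta^*$ within any multiplicative factor, unless P = NP.

The same instances apply to two other families of cuts. Let $X=\{x\ge0:\sum_ia_ix_i=b\}$, with all variables required to be integral. For real $t$ with $\theta=\langle tb\rangle\ne0$, the Gomory mixed integer cut of $t$ times the equation is

$$\sum_i\psi_\theta(ta_i)\,x_i\ \ge\ \theta(1-\theta). \tag{14}$$

For positive integers $t$, these are the scaled MIR cuts, also known as $k$-cuts [4]. The points of $X$ that satisfy (14) for all such real $t$ form the split closure of $X$ [12, 7].

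**Corollary 10** *Given one equation with positive rational coefficients and a rational point $\bar x\in X$, it is strongly NP-hard to decide whether $\bar x$ violates a scaled MIR cut. The same is true for split cuts of $X$.*

**Proof.** Use the instances of Theorem 9(a). If the formula is unsatisfiable, Lemma 8 with $s=t/(2B)$ shows that $\bar x$ satisfies every inequality (14). If it is satisfiable, then $\bar x$ violates (14) for the positive integer $t=2Bz$. ∎

We do not know whether Theorem 5 can be strengthened to a running time of the form $f(n)L^{O(1)}$.
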